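# On the nonergodic convergence rate of a first-order primal-dual algorithm for random matrix games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chambolle and Pock observed that, on random matrix games, the iterates of their Euclidean primal-dual algorithm converge faster than the averages, although worst-case theory predicts the opposite. We prove such a reversal for $n\times n$ games with independent Gaussian payoffs, for equal constant step sizes of the usual order and $N\le n^{1/3}$ iterations. Starting points and comparison strategies are taken within a fixed $\chi^2$ distance of the uniform strategy. With high probability, the last iterate is at distance $O(N^{-1}\log^4N)$ from the equilibrium, and its residual and partial primal-dual gap are $O(N^{-3/2}\log^4N)$, with constants independent of $n$. The exponents for the distance and the residual are attained for suitable starting points. The averages started from the uniform strategies have partial gap of order exactly $1/N$.

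**MSC Classification:** 90C25, 65K10, 91A05, 60B20

**Keywords:** Primal-dual algorithms, last iterate, random matrix games, average-case analysis, Gaussian comparison.

## 1 Introduction

The primal-dual algorithm studied by Chambolle and Pock [7] comes with an $O(1/N)$ bound on the gap of the averaged iterates [8]. For the iterates themselves, the general theory gives a residual of order $1/\sqrt N$, and this exponent cannot be improved [11]. The extragradient method shows the same separation [14]. Experiments point the other way. In [8, Section 7.1.2] the Euclidean algorithm is run on a random square matrix game, the iterates overtake the averages, and the cause is left open.

We identify a cause, and determine the resulting exponents, for Gaussian payoffs and $N\le n^{1/3}$. The unmodified algorithm has distance $N^{-1}$ and residual $N^{-3/2}$, up to logarithms, in the worst case over a bounded set of starting points (Theorems 1 and 3). Its partial gap is polynomially smaller than that of the averages (Theorem 2).

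The mechanism is nonlinear. The linearized algorithm consists of slowly damped rotations. In a large random game, however, a fraction of about $\delta$ of the pure strategies lie within relative distance $\delta$ of entering or leaving the support. An oscillation of amplitude $\delta$ keeps hitting these constraints, which suggests a loss of energy $\delta^3$ per step, hence $\delta\approx1/N$. The main work is to show that no orbit can avoid these collisions.

Earlier explanations of fast convergence on linear programs rest on linear rates with instance-dependent constants [3, 18]. On random or perturbed instances, such analyses give iteration bounds that are polynomial in the dimension, for the restarted algorithm [21] and for related methods [2]. Dimension-free average-case rates are known for unconstrained bilinear games [12], where the iteration is linear. We know of no earlier dimension-free bound for the last iterate on random matrix games that improves on the exponent $1/2$.

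Several of our tools come from elsewhere. Equilibria of random games are studied in [4, 9, 22], and our change of variables is of the Kac–Rice type used in [19]. Testing observability one frequency at a time is a standard idea in control theory [6]. Our space-time estimates are related to restricted isometry bounds for block diagonal matrices [13]. They use Gordon's inequality [15] with independent blocks, as in [1], and a comparison of Haar and Gaussian matrices, as in [20].

We consider the problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal X}\ \mathcal L(x,y)=\langle Kx,y\rangle,\qquad \mathcal X=\{x\in\mathbb R^n_+:\langle\mathbf 1,x\rangle=\sqrt n\}. \tag{1}$$
This is the matrix game with payoffs $\sqrt nK$, rescaled so that the uniform strategy has Euclidean norm one. Then $|x|^2-1$ is the $\chi^2$ distance to the uniform strategy. We write $z=(x,y)$, fix $\rho\ge3$ and $\tau_0\in(0,1/2)$, and set $\mathcal B=\{z\in\mathcal X^2:|z|\le\rho\}$. Our assumptions are:

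(i) the entries of $K\in\mathbb R^{n\times n}$ are independent $N(0,1/n)$ variables;

(ii) both step sizes equal $\tau\in[\tau_0,1/\|K\|]$;

(iii) the starting point $z^0$ lies in $\mathcal B$.

Both $\tau$ and $z^0$ may depend on $K$. The experiment in [8] uses $\tau=1/\|K\|$ and uniform starting strategies, with uniformly distributed payoffs. Following [7], we define the partial gap
$$\mathcal G(z)=\max_{z'\in\mathcal B}\ \mathcal L(x,y')-\mathcal L(x',y).$$

Constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\rho$ and $\tau_0$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $C\exp(-n^c)$. We may therefore assume that $n$ is large and take union bounds over polynomially many events.

We use Gaussian and spherical concentration freely. We also use that the singular values of an $a\times b$ matrix with $N(0,1/n)$ entries, $a\ge b$, lie within $\sqrt{b/n}+t$ of $\sqrt{a/n}$ with probability at least $1-2e^{-nt^2/2}$ [10]. Finally, $1.99\le\|K\|\le2.01$ w.o.p., and we assume this below.

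## 2 The iteration and its energy balance

> **Algorithm 1: Euclidean primal-dual algorithm.** With $\Pi$ the projection onto $\mathcal X$, let for $t\ge1$
> $$x^t=\Pi(x^{t-1}-\tau K^Ty^{t-1}),\qquad y^t=\Pi\big(y^{t-1}+\tau K(2x^t-x^{t-1})\big).$$

Almost surely, (1) has a unique saddle point $z^*$. It is strictly complementary, and the supports $S$ of $x^*$ and $R$ of $y^*$ have the same size $k$ [5]. Thus
$$Kx^*=v\mathbf 1-s^*,\qquad K^Ty^*=v\mathbf 1+u^*, \tag{2}$$
where $s^*,u^*\ge0$ have supports $R^c$ and $S^c$.

Write $p=x-x^*$, $q=y-y^*$ and $\Delta z^t=z^t-z^{t-1}$. The optimality conditions of the projections give $u^t,s^t\ge0$ and $\alpha^t,\beta^t\in\mathbb R$ with $\langle u^t,x^t\rangle=\langle s^t,y^t\rangle=0$ and
$$\begin{aligned}u^t-u^*&=\Delta p^t/\tau+K^Tq^{t-1}-\alpha^t\mathbf 1,\\ s^t-s^*&=\Delta q^t/\tau-K(p^t+\Delta p^t)+\beta^t\mathbf 1.\end{aligned} \tag{3}$$
We collect the positive entries of the equilibrium, and the entries of the iterate that vanish at equilibrium, in two vectors of $\mathbb R_+^{2n}$:
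$$w=(x^*_S,\ s^*_{R^c},\ y^*_R,\ u^*_{S^c}),\qquad m^t=(u^t_S,\ y^t_{R^c},\ s^t_R,\ x^t_{S^c}).$$
As in [17, 8], we use the seminorm $\|z\|_M^2=|x|^2+|y|^2-2\tau\langle Kx,y\rangle$. Set
$$\delta_t=\|z^t-z^*\|_M,\qquad d_t=\langle w,m^t\rangle\ge0.$$

**Lemma 1.** *Let $(\hat z^t,\hat u^t,\hat s^t)$ be any solution of (3), without sign conditions, with $\langle\mathbf 1,\hat x^t\rangle=\langle\mathbf 1,\hat y^t\rangle=\sqrt n$. Then $h=z-\hat z$ satisfies*
$$\|h^t\|_M^2-\|h^{t-1}\|_M^2+\|\Delta h^t\|_M^2=2\tau\big(\langle u^t-\hat u^t,x^t-\hat x^t\rangle+\langle s^t-\hat s^t,y^t-\hat y^t\rangle\big). \tag{4}$$
*In particular, $\|\Delta z^t\|_M$ is nonincreasing and*
$$\delta_{t-1}^2-\delta_t^2=\|\Delta z^t\|_M^2+2\tau d_t. \tag{5}$$
*Moreover,*
$$|z^t-z^*|\lesssim\delta_{t-1},\qquad|\Delta z^{t+1}|\lesssim\|\Delta z^t\|_M,\qquad d_t\lesssim\delta_t|\Delta z^t|. \tag{6}$$

*Proof.* By (3), both sides of (4) equal $2\langle\Delta h^t,h^t\rangle_M$. The choice $\hat z=z^*$ gives (5) and the bound on $d_t$. For $\hat z^t=z^{t+1}$, the right-hand side of (4) is nonpositive by complementarity. Finally, $z^t$ is a Lipschitz function of $Mz^{t-1}$, where $Mz=(x-\tau K^Ty,\ y-\tau Kx)$. This gives the first two bounds in (6). □

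## 3 The equilibrium of a Gaussian game

We first recall the inequalities of Slepian and Gordon [15]. Let $X_{a,b}$ and $Y_{a,b}$ be continuous centered Gaussian processes on a product of compact sets. Suppose that $\mathbb EX_{a,b}X_{a',b'}\ge\mathbb EY_{a,b}Y_{a',b'}$, with equality when $a=a'$. Then, for continuous $\lambda$, each of the events
$$\{\forall a\ \exists b:\ X_{a,b}\ge\lambda(a)\},\qquad\{\forall a\ \forall b:\ X_{a,b}\le\lambda(a)\}$$
is at least as likely as the corresponding event for $Y$. The hypothesis holds for
$$X_{a,b}=\langle Ga,b\rangle+|a||b|\gamma,\qquad Y_{a,b}=|b|\langle g,a\rangle+|a|\langle g',b\rangle, \tag{7}$$
when $G,\gamma,g,g'$ have independent $N(0,1/n)$ entries. Indeed, the covariances differ by $\frac1n(|a||a'|-\langle a,a'\rangle)(|b||b'|-\langle b,b'\rangle)$. It therefore also holds for sums of independent pairs of this form.

Let $\xi=(R,S,x^*,y^*,v,s^*,u^*)$. We call $\xi$ *regular* if
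$$|v|\le n^{-9/10},\qquad0.45\le k/n\le0.55,\qquad1.7\le|x^*|,|y^*|\le1.8,\qquad|s^*|,|u^*|\le C,$$
and if each of the four blocks $w'$ of $w$ satisfies
$$c\theta n\le\#\{i:\sqrt n\,w'_i\le\theta\}\le C\theta n\qquad\text{for }n^{-3/8}\le\theta\le1. \tag{8}$$
For fixed $\xi$, let $\mathbb P_\xi$ be the law of a matrix as in (i), conditioned on the linear equations (2).

**Lemma 2.** *The equilibrium $\xi$ is regular w.o.p. For regular $\xi$, every event $\mathcal E$ satisfies $\mathbb P(\mathcal E\mid\xi)\le n^C\,\mathbb P_\xi(\mathcal E)^{1/2}$.*

*Proof.* We begin with the value $\sqrt n\,v$; see [9] for its exact order. Let $\varepsilon=n^{-2/5}/2$. Use (7) with $G=K$ on $\mathcal X^2$, and choose $y$ proportional to $g'_+$. For every $x\in\mathcal X$,
$$Y_{x,y}\ge|y|\Big(|x|\big(|g'_+|-|(g+\varepsilon\mathbf 1/\sqrt n)_-|\big)-\varepsilon\Big).$$
The difference of norms has mean at least $c\varepsilon$, so it is nonnegative w.o.p. Also $|y|\le2$ w.o.p. Gordon's inequality, together with $\mathbb P(\gamma\le0)=1/2$, gives $\sqrt n\,v\ge-2\varepsilon$ w.o.p. The symmetry $K\mapsto-K^T$ gives the upper bound.

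Next we compute the joint law of $(\xi,K)$, omitting the stars. Put
$$E=\mathbb R^S\cap x^\perp,\qquad E'=\mathbb R^R\cap y^\perp.$$
Let $\mathsf D$ be the absolute determinant of $K-v\mathbf 1\mathbf 1^T/\sqrt n$, compressed to a map $E\to E'$. If (2) holds and $\mathsf D\neq0$, then $\xi$ is the unique equilibrium.

Orthonormal coordinates normal to the affine space (2) are $Kx/|x|$ and $P_{x^\perp}K^Ty/|y|$. Differentiating (2) gives
$$(dK)x=-K\,dx+dv\,\mathbf 1-ds,\qquad(dK)^Ty=-K^Tdy+dv\,\mathbf 1+du.$$
In the variables $(dx,dv,ds)$ and $(dy,du)$, this system is block triangular. With surface measure on the simplices, the two blocks have determinants $\mathsf Dn/(\sqrt k|x|^{n+1}|y|)$ and $\mathsf D\sqrt n/(\sqrt k|y|^n)$. The joint law is therefore
$$\frac{n^{3/2}\,\mathsf D^2}{k(|x||y|)^{n+1}}\Big(\frac n{2\pi}\Big)^{n-\frac12}\exp\Big(-\frac n2\Big[\frac{|v\mathbf 1-s|^2}{|x|^2}+\frac{|v\mathbf 1+u|^2}{|y|^2}-\frac{nv^2}{|x|^2|y|^2}\Big]\Big)\,d\xi\,d\mathbb P_\xi. \tag{9}$$

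Suppose $|v|\le n^{-9/10}$. Under $\mathbb P_\xi$, the matrix defining $\mathsf D$ is Gaussian with a mean of rank at most one. By Gram–Schmidt, $n^{k-1}\mathsf D^2$ is a product of independent $\chi^2$ variables with $1,\dots,k-1$ degrees of freedom. Only the last is noncentral, with parameter at most $n^2$. Hence
$$\mathbb E_\xi\mathsf D^2\le n^Ck!\,n^{-k},\qquad\mathbb E_\xi\mathsf D^4\le n^C(\mathbb E_\xi\mathsf D^2)^2.$$
The second assertion follows by Cauchy–Schwarz.

For the first, use the variables $x/|x|$, $y/|y|$, $s'=\sqrt n\,s/|x|$ and $u'=\sqrt n\,u/|y|$. Surface measure on the simplex is $\sqrt{k/n}\,|x|^k$ times that on the sphere. By (9), the density of these variables on the event $|v|\le n^{-9/10}$ is at most
$$n^Ck!\,(2\pi)^{-n}e^{-(|s'|^2+|u'|^2)/2}\cdot\exp\big(n^{-2/5}(|s'|_1+|u'|_1)+n^{1/5}\big). \tag{10}$$
Compare this with a reference model in which $g,g'$ are independent standard Gaussian vectors and
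$$x/|x|=g_+/|g_+|,\qquad u'=g_-,\qquad y/|y|=g'_+/|g'_+|,\qquad s'=g'_-.$$
On given supports of size $k$, its density is $2^{k-2}\Gamma(k/2)^2(2\pi)^{-n}e^{-(|s'|^2+|u'|^2)/2}$. By Stirling's formula, this equals the first factor of (10) up to $n^C$. By Cauchy–Schwarz, an event of reference probability $\varepsilon'$ has true probability at most $e^{Cn^{3/5}}\sqrt{\varepsilon'}$ on $\{|v|\le n^{-9/10}\}$.

In the reference model, $k/n$ concentrates at $1/2$ and $|x|,|y|$ concentrate at $\sqrt\pi$. Chernoff's bound at dyadic values of $\theta$ gives (8). The total failure probability is $e^{-cn^{5/8}}$, and $5/8>3/5$. □

From now on we fix a regular $\xi$ and work under $\mathbb P_\xi$. In particular, $z^*\in\mathcal B$ and $\delta_t\lesssim1$.

## 4 Space-time estimates

### 4.1 Modes and fields

Under $\mathbb P_\xi$, the blocks
$$B=P_{E'}KP_E,\qquad W=P_{R^c}KP_E,\qquad W'=P_{S^c}K^TP_{E'}$$
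are independent, with independent $N(0,1/n)$ entries in orthonormal bases. Write $B=O'\Sigma O^T$, where $O,O'$ are Haar isometries from $\mathbb R^{k-1}$ onto $E,E'$, independent of each other and of the diagonal matrix $\Sigma$. With $\mu=\sqrt{(k-1)/n}$, define
$$F=(\mu O,\ WO,\ \mu O',\ W'O'):\ \mathbb R^{k-1}\to H:=E\times\mathbb R^{R^c}\times E'\times\mathbb R^{S^c}\subset\mathbb R^{2n}.$$
The four blocks of $F$ are independent, and the second and fourth are Gaussian.

The expected distribution function of the entries of $\Sigma$ is uniformly within $O(n^{-1/2})$ of the quarter-circle law on $[0,2\mu]$ [16]. Changing one row of $B$ changes the counting function by at most one. By the bounded differences inequality, the empirical distribution function is w.o.p. within $n^{-2/5}$ of that law. We condition on such a $\Sigma$.

Let $T$ be a power of two with $T_0\le T\le n^{0.35}$, where $T_0$ is a large constant. Put $\bar\tau=\lfloor n\tau\rfloor/n$ and $\Lambda=\bar\tau\Sigma$. There are polynomially many pairs $(T,\bar\tau)$, so the estimates below hold for all of them at once. For $l\in\mathbb Z$, let $P_l$ project onto the coordinates where $\Lambda\in[\pi l/T,\pi(l+1)/T)$. Then $P_l=0$ unless $0\le l<T$, and
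$$\operatorname{rank}P_l\le Cn/T\ \text{ for all }l,\qquad\operatorname{rank}P_l\ge cn/T\ \text{ for }0\le l\le c_0T. \tag{11}$$

A *field* in a real space is a map $t\mapsto\varphi^t$ from $\mathbb Z/T\mathbb Z$ to its complexification. We use
$$\langle\varphi,\varphi'\rangle=\frac1T\sum_t\operatorname{Re}\langle\varphi^t,\varphi'^t\rangle,\qquad\|\varphi\|^2=\langle\varphi,\varphi\rangle,\qquad\|\varphi\|_1=\frac1T\sum_{t,i}|\varphi_i^t|.$$
For $-T\le j<T$, let $\omega_j=2\pi\lfloor j/2\rfloor/T$. Let $e_j(t)=e^{\mathrm i\omega_jt}$ for even $j$ and $e_j(t)=\mathrm ie^{\mathrm i\omega_jt}$ for odd $j$. Every field has an expansion $\varphi=\sum_je_j\varphi_j$ with *real* vectors $\varphi_j$, and $\|\varphi\|^2=\sum_j|\varphi_j|^2$.

For a set $\mathcal J$ of indices, $\varphi_{\mathcal J}$ denotes the corresponding partial sum. Given an injection $\iota:\mathcal J\to\mathbb Z$ and a matrix $Z$, put
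$$\mathcal N_Z(\varphi)=\Big(\sum_{j\in\mathcal J}|P_{\iota(j)}Z^T\varphi_j|^2\Big)^{1/2}.$$

### 4.2 Gaussian matrices

**Lemma 3.** *Let $H_0,L$ be subspaces of $\mathbb R^a$, with $a\le2n$ and $\dim L\le4$. Let $G:\mathbb R^{k-1}\to H_0$ have independent $N(0,1/n)$ entries. Fix $\mathcal J$, $\iota$, thresholds $\lambda\in\mathbb R^a_+$, and $\sigma\ge n^{-1/5}$ with $\frac1n\sum_ie^{-\lambda_i^2/4}\le\sigma^2$. Define*
$$\Phi(\varphi)=\inf\big\{n^{-1/2}\|\lambda f\|_1+C\sigma\|f\|+T^{-1/2}\|\ell\|:\ \varphi=f+\ell,\ \ell\text{ a field in }L\big\},$$
*where $\lambda f$ is the entrywise product. Then w.o.p. every field $\varphi$ in $H_0$ satisfies*
$$\mathcal N_G(\varphi)\le CT^{-1/2}\|\varphi\|+\Phi(\varphi).$$
*If $\iota(\mathcal J)\subset[0,c_0T]$, then also $\mathcal N_G(\varphi)\ge cT^{-1/2}\|\varphi_{\mathcal J}\|-\Phi(\varphi)$.*

*Proof.* We have $\mathcal N_G(\varphi)=\max\sum_j\langle\varphi_j,Gb_j\rangle$, over $b_j\in\operatorname{ran}P_{\iota(j)}$ with $\sum_j|b_j|^2\le1$. The blocks $GP_{\iota(j)}$ are independent. We may thus compare this process, as in (7), with
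$$Y_{\varphi,b}=\sum_j|b_j|\langle g_j,\varphi_j\rangle+\sum_j|\varphi_j|\langle g'_j,b_j\rangle,$$
where $g_j$ is Gaussian in $H_0$ and $g_j'$ is Gaussian in $\operatorname{ran}P_{\iota(j)}$. Prescribing the signs of the extra scalars $\gamma_j$ in (7) multiplies failure probabilities by at most $2^{2T}$.

For $\mathsf a\in\mathbb R^{\mathcal J}$ with $|\mathsf a|\le1$, let $g_{\mathsf a}=\sum_j\mathsf a_je_jg_j$. Each entry of this field is Gaussian with second moment at most $1/n$. Hence
$$\mathbb E\,\big\|(|g_{\mathsf a}|-\lambda/\sqrt n)_+\big\|^2\lesssim\sigma^2.$$
This norm is a 1-Lipschitz function of $(g_j)$. It is also a $C$-Lipschitz function of $\mathsf a$ when $\max_j|g_j|\le C$. Concentration and a net of $e^{CT\log n}$ points bound it by $C\sigma$ for all $\mathsf a$, except with probability $e^{-cn^{3/5}}$.

Outside an event of the same size, $\max_j|P_Lg_j|\le T^{-1/2}$. Thus $|\langle g_{\mathsf a},\varphi\rangle|\le\Phi(\varphi)$ for all $\mathsf a$ and $\varphi$, which controls the first sum in $Y$.

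By (11) we may also assume $|g'_j|\lesssim T^{-1/2}$, and $|g'_j|\gtrsim T^{-1/2}$ when $\iota(j)\in[0,c_0T]$. Slepian's inequality now gives the upper bound. Gordon's inequality gives the lower bound, with the choice $b_j=|\varphi_j|g'_j/(|g'_j|\,\|\varphi_{\mathcal J}\|)$. □

### 4.3 The matrix of modes

Let $L\subset\mathbb R^{2n}$ be spanned by $\mathbf 1_S,x^*_S$ in the first block and $\mathbf 1_R,y^*_R$ in the third. Define
$$[\varphi]=\inf\big\{T^{3/2}\|wf\|_1+\|\ell\|:\ \varphi=f+\ell,\ \ell\text{ a field in }L\big\}.$$

**Lemma 4.** *There is a constant $\omega_*>0$ such that w.o.p. the following hold for every field $\varphi$ in $H$.*

*(a) For every $\nu\in\mathbb Z$ and $\iota(j)=j+\nu$, we have $\sqrt T\,\mathcal N_F(\varphi)\lesssim\|\varphi\|+[\varphi]$.*

*(b) Let $\mathcal J=\{j:0\le\omega_j\le\omega_*\}$. For every $\vartheta\in[0,1]$ and $\iota(j)=j+\lfloor\vartheta j^2/T\rfloor$,*
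$$\|\varphi_{\mathcal J}\|\le\tfrac14\|\varphi\|+C[\varphi]+C\sqrt T\,\mathcal N_F(\varphi).$$

*Proof.* Only polynomially many maps $\iota$ matter, so we fix one. Apply Lemma 3 with $\lambda=\sqrt n\,w/\theta$, where $\theta$ is a small constant multiple of $1/T$. By (8), we may take $\sigma^2=C\theta$. For any fixed $\kappa>0$, a Gaussian $G$ thus satisfies
$$c\|\varphi_{\mathcal J}\|-\kappa\|\varphi\|-C_\kappa[\varphi]\le\sqrt T\,\mathcal N_G(\varphi)\le C(\|\varphi\|+[\varphi]). \tag{12}$$
The lower bound applies in case (b), once $\omega_*$ is small.

To pass from $G$ to $F$, consider the seminorm
$$\|Z\|_\star=\sup\{\mathcal N_Z(\varphi):\|\varphi\|+[\varphi]\le1\}.$$
It is bounded by the Frobenius norm. So (12) and concentration give
$$\mathbb E\exp(s\|G\|_\star)\le\exp(Cs/\sqrt T+Cs^2/n),\qquad s\ge0. \tag{13}$$

The first block of $G$ has a polar decomposition $G_1=OU$, with $O$ Haar and independent of $U$, and $\mathbb EU=\mu'I$ with $\mu'\asymp1$. Hence $OY=\mathbb E[G_1Y\mid O]/\mu'$ for every fixed matrix $Y$. Moreover, $(G_1Y/\|Y\|,0,0,0)$ becomes a copy of $G$ after adding an independent centered Gaussian matrix. Jensen's inequality, (13) and Chernoff's bound therefore give, w.o.p.,
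$$\|(OY,0,0,0)\|_\star\lesssim\|Y\|/\sqrt T. \tag{14}$$
The same argument applies to $O'$ and to the two Gaussian blocks. Taking $Y=I$ proves (a).

In (b), only $r\le C\omega_*n$ columns of $F$ occur. Let $U_r$ be independent of $F$ and distributed as the positive polar factor of a $(k-1)\times r$ matrix with $N(0,1/n)$ entries. On these columns, $OU_r$ is Gaussian, and $\|U_r-\mu I\|\lesssim\sqrt{\omega_*}$ w.o.p. Treating $O'$ in the same way couples $F$ with a Gaussian $G$. By (14), $\|F-G\|_\star\lesssim\sqrt{\omega_*/T}$. Now (b) follows from (12) when $\kappa$ and $\omega_*$ are small enough. □

We also need estimates for the constraints that are nearly active. Fix $\theta\in[1/T,c]$ with $\theta n$ an integer. Let $\Gamma$ index the $\theta n$ smallest entries of $s^*_{R^c}$, so that $|s^*_\Gamma|\lesssim\theta^{3/2}$ by (8). Let $V$ consist of the rows $\Gamma$ of $WO$. Define $\Gamma'$ and $V'$ in the same way from $u^*_{S^c}$ and $W'O'$.

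**Lemma 5.** *Fix $\lambda\ge0$. W.o.p. the following hold for $V$, and likewise for $V'$, with constants independent of $\theta$ and $\lambda$. For every interval $I$ of integers and every $b$ in the range of $\sum_{l\in I}P_l$,*
$$\big||Vb|-\sqrt\theta\,|b|\big|\lesssim\sqrt{|I|/T}\,|b|,\qquad|\langle\mathbf 1,Vb\rangle|\lesssim\sqrt{\theta n|I|/T}\,|b|. \tag{15}$$
*For every $\nu$, every field $b$ with $b_j\in\operatorname{ran}P_{j+\nu}$, and every field $g$ in $\mathbb R^\Gamma$,*
$$|\langle g,Vb\rangle|\lesssim\|b\|\Big(\lambda n^{-1/2}\|g\|_1+\big(T^{-1/2}+e^{-\lambda^2/8}\sqrt\theta\big)\|g\|\Big). \tag{16}$$

*Proof.* The bounds (15) follow from (11), the singular value bounds, and $V^T\mathbf 1\sim N(0,\theta I)$. For (16), use $|\langle g,Vb\rangle|\le\mathcal N_V(g)\|b\|$ and Lemma 3, with $L=\{0\}$, constant thresholds $\lambda$, and $\sigma^2=\theta e^{-\lambda^2/4}+1/T$. □

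## 5 Convergence rate of the iterates

This section is deterministic, given the events of Sections 3 and 4.

### 5.1 Orbits that lose little energy

Shift time so that the orbit is defined for $t\ge-3$, and put $\delta=\delta_{-3}$. We study a window of length $T$ on which
$$\delta_T\ge\delta-1/T. \tag{17}$$
Let $\varrho_t=|\Delta z^t|+|\Delta z^{t-1}|$. By (5), (6) and (17),
$$|z^t-z^*|\lesssim\delta\quad(t\ge-2),\qquad\sum_{t=0}^T\varrho_t^2\lesssim\delta^2,\qquad\sum_{t=-1}^Td_t\lesssim\delta/T. \tag{18}$$
Taking the inner products of the equations (3) with $x^*$ and $y^*$, and using (2), gives
$$\sqrt n\,(|\alpha^t|+|\beta^t|)\lesssim d_t+d_{t-1}+|\Delta z^t|\lesssim\varrho_t. \tag{19}$$

Introduce the mode amplitudes $\zeta^t=O^Tp^t+\mathrm iO'^Tq^t$ and the forcing term
$$\psi^t=\Big(\mu^{-1}P_E(u^t+\alpha^t\mathbf 1),\ \ -y^{t-1}_{R^c},\ \ \mathrm i\mu^{-1}P_{E'}(s^t-\beta^t\mathbf 1),\ \ \mathrm i(2x^t-x^{t-1})_{S^c}\Big).$$
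Split $p$ along $E\oplus\mathbb Rx^*\oplus\mathbb R^{S^c}$, and split $q$ in the same way. Applying $O^T$ and $O'^T$ to (3) gives
$$\Delta\zeta^t-\mathrm i\tau\Sigma\zeta^t=\tau F^T\psi^t+\mathrm i\tau\Sigma\,\overline{\Delta\zeta^t}+O(n^{-2/5}\delta). \tag{20}$$
The last term comes from the vectors $v\mathbf 1$ in (2).

By (3), $\psi^t$ is a bounded linear function of $(z^t-z^*,z^{t-1}-z^*)$. Hence $|\psi^t|\lesssim\delta$ and $|\Delta\psi^t|\lesssim\varrho_t$. Replacing $P_E(u^t+\alpha^t\mathbf 1)$ by $u^t_S$, and $P_{E'}(s^t-\beta^t\mathbf 1)$ by $s_R^t$, gives a decomposition $\psi=f+\ell$ with $\ell$ in $L$. By (19),
$$\sum_iw_i|f^t_i|\lesssim d_t+d_{t-1},\qquad|\ell^t|\lesssim\varrho_t,\qquad|m^t|\lesssim|\psi^t|+\varrho_t. \tag{21}$$

Let $\chi(t)=\sin(\pi t/T)$ for $0\le t\le T$, and regard products with $\chi$ as periodic fields. By (18) and (21), the field $\varphi=-\mathrm i\tau\chi\psi$ satisfies
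$$[\varphi]+\|\Delta\varphi\|\lesssim\delta/\sqrt T. \tag{22}$$
Multiplying (20) by $\chi$ gives
$$(\Delta-\mathrm i\Lambda)(\chi\zeta)=\mathrm iF^T\varphi+\Lambda\varepsilon_1+\varepsilon_2,\qquad\|\varepsilon_1\|\lesssim\delta/\sqrt T,\quad\|\varepsilon_2\|\lesssim\delta/T.$$
At frequency $\omega$, the operator $\Delta$ acts as $\mathrm i\omega+O(\omega^2)$, and $\|\Delta(\chi\zeta)\|\lesssim\delta/\sqrt T$. Write $\Lambda\varepsilon_1=\omega\varepsilon_1-(\omega-\Lambda)\varepsilon_1$, and set
$$b=\chi\zeta-\mathrm i\varepsilon_1,\qquad\eta_j=1/T+\omega_j^2.$$
We obtain
$$(\omega_j-\Lambda)b_j=F^T\varphi_j+r_j,\qquad\sum_j\Big(\eta_j|b_j|^2+\frac{|r_j|^2}{\eta_j}\Big)\lesssim\frac{\delta^2}T. \tag{23}$$

Let $b^{(\nu)}$ be the field with coefficients $P_{j+\nu}b_j$. The next lemma says that the forcing is small, and that each mode oscillates close to its own frequency.

**Lemma 6.** *If (17) holds, then*
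$$\|\varphi\|+\|\chi m\|\lesssim\delta/\sqrt T,\qquad\sum_{|\nu|\ge D}\|b^{(\nu)}\|^2\lesssim\delta^2/D\quad\text{for all }D\ge1. \tag{24}$$

*Proof.* Take $\mathcal J$ and $\iota$ as in Lemma 4(b). On the range of $P_{\iota(j)}$ we have $|\omega_j-\Lambda|\lesssim\eta_j$, so
$$|P_{\iota(j)}F^T\varphi_j|\lesssim\eta_j|P_{\iota(j)}b_j|+|P_{\iota(j)}r_j|.$$
If $\vartheta$ is uniform in $[0,1]$, then $\iota(j)$ takes any given value with probability at most $C/(T\eta_j)$. By (23), the mean of $T\mathcal N_F(\varphi)^2$ is $O(\delta^2/T)$. Choose $\vartheta$ achieving this bound. Lemma 4(b) and (22) give
$$\|\varphi_{\mathcal J}\|\le\tfrac14\|\varphi\|+C\delta/\sqrt T.$$
Each coordinate of $\varphi$ is either always real or always imaginary, so opposite frequencies carry equal mass. The frequencies with $|\omega|>\omega_*$ are controlled by $\|\Delta\varphi\|$. Hence $\|\varphi\|\le\sqrt2\|\varphi_{\mathcal J}\|+C\delta/\sqrt T$. This bounds $\|\varphi\|$, and (21) then bounds $\|\chi m\|$.

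Since $\|b\|\lesssim\delta$, it suffices to prove the second estimate for $D\ge4$. For $|\nu|\ge4$ we have $|\omega_j-\Lambda|\ge|\nu|/T$ on the range of $P_{j+\nu}$. It follows that
$$|P_{j+\nu}b_j|^2\lesssim\frac{T^2}{\nu^2}|P_{j+\nu}F^T\varphi_j|^2+\frac T{|\nu|}\Big(\eta_j|P_{j+\nu}b_j|^2+\frac{|P_{j+\nu}r_j|^2}{\eta_j}\Big).$$
Indeed, this follows from the equation in (23) if $\eta_j\le|\nu|/T$, and it is trivial otherwise. By Lemma 4(a), the first term sums over $j$ to $O(\delta^2/\nu^2)$. Summing over $|\nu|\ge D$ and using (23) finishes the proof. □

### 5.2 Convergence analysis

**Proposition 1.** *There is a constant $C_2$ such that, for every power of two $T\in[T_0,n^{0.35}]$ and every $t$,*
$$\delta_t\ge C_2\frac{\log^2T}T\quad\Longrightarrow\quad\delta_{t+T+3}\le\delta_t-\frac1T.$$

*Proof.* Suppose not. After a shift of time, (17) holds with $\delta\ge C_2\log^2T/T$. Take $\theta=\lceil C_1n\log^2T/T\rceil/n$ and $\lambda=\log D$ in Lemma 5. We will choose the large constants $D,C_1,C_2,T_0$ in this order. The implicit constants below do not depend on them.

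Write $b=b'+b''$, where $b'=\sum_{|\nu|\le D}b^{(\nu)}$. Split the indices $\nu$ into dyadic shells. Then (24) and Cauchy–Schwarz give the first bound below, and (24) and (15) give the second:
$$\sum_{|\nu|\le D}\|b^{(\nu)}\|\lesssim\delta\log D,\qquad\|Vb''\|+\|V'b''\|\lesssim\delta\sqrt{\theta/D}+\frac{\delta\log T}{\sqrt T}. \tag{25}$$

Since $\langle\mathbf 1,p\rangle=0$, the component of $p$ along $x^*$ is bounded by a constant times the other two components. The same holds for $q$. Hence
$$\delta/2\le\delta_t\lesssim|\zeta^t|+|m^t|\qquad(0\le t\le T).$$
By (24), $\|b'\|\gtrsim\delta$ once $D$ and $T_0$ are large. Assume first that $\|\operatorname{Re}b'\|\gtrsim\delta$, and let $g=V\operatorname{Re}b'$. We estimate its positive part in two ways.

*Upper bound.* Restrict the second equation of (3) to $\Gamma$, and use $s^t\ge0$, (2) and (19). This gives
$$|(V\operatorname{Re}\zeta^t)_+|\lesssim\theta^{3/2}+n^{-2/5}\delta+|m^t|+\varrho_t.$$
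Multiply by $\chi\ge0$ and use (18), (24) and (25). We find
$$\|g_+\|\lesssim\theta^{3/2}+\delta\sqrt{\theta/D}+\frac{\delta\log T}{\sqrt T}. \tag{26}$$

*Lower bound.* The $j$th coefficient of $\operatorname{Re}b'$ involves only the projections $P_l$ with $|l-|j||\le D+2$. For $C_1$ large, (15) therefore gives $\|g\|\gtrsim\sqrt\theta\,\delta$. Next, $\|g\|^2=\langle g,Vb'\rangle$, so (16) and (25) give
$$\|g\|^2\lesssim\delta\log D\,\Big(n^{-1/2}\|g\|_1\log D+\big(T^{-1/2}+e^{-(\log D)^2/8}\sqrt\theta\big)\|g\|\Big).$$
For $D$ and then $C_1$ large, the terms containing $\|g\|$ can be absorbed on the left. Thus
$$\|g\|_1\gtrsim\sqrt n\,\theta\delta/\log^2D.$$
The mean of $g$ is much smaller. By (15), applied to the coefficient of frequency zero,
$$\Big|\frac1T\sum_t\langle\mathbf 1,g^t\rangle\Big|\lesssim\sqrt n\,\theta\delta\,\sqrt{D/(\theta T)}.$$
So $\|g_+\|_1\ge\|g\|_1/4$ for $C_1$ large. Since $\|g_+\|_1\le\sqrt{\theta n}\,\|g_+\|$, we obtain
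$$\|g_+\|\gtrsim\sqrt\theta\,\delta/\log^2D. \tag{27}$$

Dividing (26) and (27) by $\sqrt\theta\,\delta$ gives
$$\frac1{\log^2D}\lesssim\frac{C_1}{C_2}+\frac1{\sqrt D}+\frac1{\sqrt{C_1}}.$$
This is false for a suitable choice of $D,C_1,C_2$.

If instead $\|\operatorname{Im}b'\|\gtrsim\delta$, take $g=-V'\operatorname{Im}b'$ and use the first equation of (3) on $\Gamma'$, with $u^t\ge0$. The rest of the argument is unchanged. □

**Theorem 1.** *Assume (i). With probability at least $1-C\exp(-n^c)$, for all $\tau$ and $z^0$ satisfying (ii) and (iii), and all $2\le N\le n^{1/3}$, the iterates of Algorithm 1 satisfy*
$$|z^N-z^*|\le C\,\frac{\log^4N}N,\qquad|z^N-z^{N-1}|+\mathcal G(z^N)\le C\,\frac{\log^4N}{N^{3/2}}. \tag{28}$$

*Proof.* By Lemma 2, all the events used above hold w.o.p. under the original law. Let $\varepsilon_T=C_2\log^2T/T$. Since $\delta_0\lesssim1$, Proposition 1 brings $\delta_t$ below $\varepsilon_{T_0}$ in $O(1)$ steps. It then brings $\delta_t$ from $\varepsilon_{T/2}$ to $\varepsilon_T$ in $O(\log^2T)$ windows of length $T+3$. Thus $\delta_t\le\varepsilon_T$ for $t\ge CT\log^2T$, which gives
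$$\delta_t\lesssim\log^4t/t\qquad(2\le t\le n^{1/3}).$$
The distance bound follows from (6).

For $N\ge4$, equation (5) and the monotonicity of $\|\Delta z^t\|_M$ give $\|\Delta z^{N-1}\|_M^2\lesssim\delta_{\lfloor N/2\rfloor}^2/N$. With (6), this bounds the residual. Smaller $N$ are trivial. Finally, inequality (17) of [8] states that, for all $z\in\mathcal X^2$,
$$\mathcal L(x^t,y)-\mathcal L(x,y^t)\le\tau^{-1}\langle\Delta z^t,z-z^t\rangle_M. \tag{29}$$
Hence $\mathcal G(z^N)\lesssim|\Delta z^N|$. □

**Remark 1.** Summing (29) over $N<t\le2N$ bounds the partial gap of the average of $z^{N+1},\dots,z^{2N}$ by $C\delta_N/N$. Under the assumptions of Theorem 1, discarding the first half of the iterates therefore gives the rate $O(N^{-2}\log^4N)$, without strong convexity or restarts.

## 6 Lower bounds

### 6.1 The ergodic sequence

**Theorem 2.** *Assume (i), and let $x^0=y^0=\mathbf 1/\sqrt n$. W.o.p., for all $\tau$ as in (ii) and all $N\ge1$, the average $Z^N=\frac1N\sum_{t=1}^Nz^t$ satisfies*
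$$c/N\le\mathcal G(Z^N)\le C/N.$$

*Proof.* The upper bound is [8, Theorem 1], and follows by summing (29). Testing against $z^*\in\mathcal B$ gives
$$\mathcal G(Z^N)\ge\langle u^*,X^N\rangle+\langle s^*,Y^N\rangle\ge\langle u^*,x^1\rangle/N.$$
W.o.p. $|K^Ty^0|\le1.01$, so $|x^1-x^0|\le0.51$. Hence at most $n/3$ entries of $x^1$ are smaller than $0.1/\sqrt n$. By regularity, at least $0.4n$ entries of $u^*$ exceed $c/\sqrt n$. Therefore $\langle u^*,x^1\rangle\gtrsim1$. □

### 6.2 Sharpness of the exponents

**Theorem 3.** *Assume (i). W.o.p., for all $\tau$ as in (ii) and all $2\le N\le n^{1/3}$, there is a starting point $z^0\in\mathcal B$, depending on $K$ and $N$, for which*
$$|z^N-z^*|\ge c/N,\qquad|z^N-z^{N-1}|\ge c/N^{3/2}.$$

*Proof.* We follow one slow rotation, of an amplitude too small for the collisions to matter before time $N$.

Compress $K_{RS}$ on both sides to the vectors with zero sum. By interlacing, the counting function of its singular values differs from that of $B$ by $O(1)$. Fix a small constant $c_1$. The smallest singular value $\varsigma$ above $c_1/\sqrt N$ then satisfies $\varsigma\le2c_1/\sqrt N$. Let $\bar p,\bar q$ be corresponding unit singular vectors.

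Put $\omega=\tau\varsigma$ and $\delta=\varepsilon/N$, where $\varepsilon$ is a small constant chosen last. Define $\hat z^t=z^*+(a_t\bar p,b_t\bar q)$ by
$$(a_0,b_0)=(\delta,0),\qquad a_t=a_{t-1}-\omega b_{t-1},\qquad b_t=b_{t-1}+\omega(2a_t-a_{t-1}).$$
This solves (3) with $\hat u_S=0$, $\hat s_R=0$ and multipliers of size $O(\delta/\sqrt n)$. The recursion is a rotation by $\omega$, up to $O(\omega^2)$. With $N'=N+\lceil1/\omega\rceil\lesssim N$, we get
$$\|\hat z^t-z^*\|_M\asymp|(a_t,b_t)|\asymp\delta\quad(t\le N'),\qquad\|\hat z^{N'}-\hat z^N\|_M\gtrsim\delta. \tag{30}$$

We next bound the violation of the sign constraints. Let $\bar p'$ be the component of $\bar p$ orthogonal to $\mathbf 1_S$ and $x^*$, and define $\bar q'$ likewise. Put
$$g=(\bar p',\ W\bar p,\ \bar q',\ W'\bar q).$$
By regularity, the angles between $\mathbf 1_S$ and $x^*$, and between $\mathbf 1_R$ and $y^*$, are bounded below. So for $t\le N'$, the vector $\hat w^t=(\hat x^t_S,\hat s^t_{R^c},\hat y^t_R,\hat u^t_{S^c})$ satisfies
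$$|\hat w_i^t-w_i|\lesssim\delta(n^{-1/2}+w_i+|g_i|).$$
For small $\varepsilon$, it follows that
$$(\hat w^t_i)_-\le\big(C\delta(n^{-1/2}+|g_i|)-w_i/2\big)_+.$$

The law $\mathbb P_\xi$ is invariant under rotations of $\mathbb R^S$ fixing $\mathbf 1_S$ and $x^*$, and similarly on $\mathbb R^R$. Thus $\bar p'$ and $\bar q'$ have uniformly distributed directions, up to sign. Given $K_{RS}$, the other two blocks of $g$ are Gaussian with variances at most $1/n$. By (8), the norm of the last right-hand side has second moment $O(\delta^3)$. This norm is $C\delta$-Lipschitz in $g$, so concentration in each block gives, w.o.p.,
$$|\hat w^t_-|\lesssim\delta^{3/2}\qquad(t\le N'). \tag{31}$$

Let $z^0$ be the projection of $\hat z^0$ onto $\mathcal X^2$. Taking positive parts and renormalizing shows that $|z^0-\hat z^0|\lesssim\delta^{3/2}$. Hence $z^0\in\mathcal B$ and $\delta_0\lesssim\varepsilon/N$.

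For small $\varepsilon$, condition (17) holds trivially on all windows of length $T\le CN$. Lemma 6 bounds $\sum_t|m^t|^2$ by $C\delta^2$ over the middle half of each such window. For bounded $t$, (3) gives $|m^t|\lesssim\delta$ directly. Summing over dyadic $T$ gives
$$\sum_{t\le N'}|m^t|\lesssim\delta\sqrt N.$$
The right-hand side of (4) equals $-2\tau\langle\hat w^t,m^t\rangle$. With (31), we obtain
$$\|z^t-\hat z^t\|_M^2\lesssim\delta^3+\delta^{5/2}\sqrt N\lesssim\sqrt\varepsilon\,\delta^2\qquad(t\le N').$$

For $\varepsilon$ small, (30) now gives $\delta_N\gtrsim\delta$ and $\|z^{N'}-z^N\|_M\gtrsim\delta$. Since $\|\Delta z^t\|_M$ is nonincreasing, the second inequality gives $\|\Delta z^N\|_M\gtrsim\delta/(N'-N)\gtrsim\delta/\sqrt N$. Finally, $\|\cdot\|_M\le\sqrt2\,|\cdot|$. □

**Remark 2.** Without the simplex constraints, the same rotation can be given amplitude one. At time $N$ it then has distance of order one and residual of order $N^{-1/2}$. The constraints thus improve both worst-case rates by a factor of $N$, up to logarithms.

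## 7 Conclusion

On square Gaussian matrix games, and for up to $n^{1/3}$ iterations, the last iterate of the Euclidean primal-dual algorithm has a polynomially smaller partial gap than the ergodic average. The gain comes from the many nearly active constraints, which damp the oscillations that the linearized algorithm leaves almost untouched. The exponents $1$ for the distance and $3/2$ for the residual are exact in the worst case over the starting points considered.

Several questions remain. We have not removed the logarithms, nor proved the lower bounds of Theorem 3 for the uniform starting point. The experiment in [8] reports the full gap for uniformly distributed payoffs. Treating that exact setting would require entrywise control of the residual and a substitute for rotational invariance. The slower convergence that [8] observes for the entropic iterates is also not explained by our argument.
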